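\documentclass[11pt]{article}
\usepackage{amsfonts,amsmath,amssymb,hyperref}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{example}[theorem]{Example}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}[theorem]{Assumption}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\par\medskip}
\numberwithin{equation}{section}

\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\ft}{\mathfrak{t}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\diag}{diag}

\title{The Price of Waiting: Optimal Stopping with\\ Frequent and Dependent Stopping Opportunities}
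\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We compute the leading-order loss of a decision maker who may stop only at maturity or at the arrivals of a random stream with a large rate $\lambda$.
The stream can be any stationary simple point process with finite mean waiting time, and it may carry information about its own future.
It is independent of the reward, but may run on a reward-dependent clock.
Under a regularity condition at the optimal stopping time, which we verify for convex piecewise affine payoffs of nondegenerate exponential jump-diffusions in every dimension, the loss is $(c\,\Gamma_{\cC}+m\,\Gamma_{\cJ}+o(1))/\lambda$.
Here $\Gamma_{\cC}$ and $\Gamma_{\cJ}$ do not depend on the stream, $m$ is its mean waiting time at unit rate, and $c$ depends on the stream alone.
A time-reversal identity gives $c=m/2$ for all reversible streams, and an energy inequality gives $3m/8\le c\le 5m/8$ for all streams.
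We deduce an asymptotic formula for the timing risk of Dekker, Laeven, Schoenmakers and Vellekoop.
Without feedback, its leading term is nonpositive for reversible, Cox and linear Hawkes streams.
\end{abstract}

\section{Introduction}

In the theory of optimal stopping that grew out of the work of Snell (\cite{S52}), the decision maker can usually act at any time, or on a calendar that is fixed in advance.
In an illiquid market she has to wait for a counterparty.
Dupuis and Wang (\cite{DW02}) modeled this by allowing her to stop only at the arrivals of a Poisson process.

Dekker, Laeven, Schoenmakers and Vellekoop (\cite{DLSV}) developed simulation methods for much more general arrivals.
They split the effect of random opportunities into \emph{opportunity risk}, which disappears when stopping at maturity is allowed, and \emph{timing risk}, which is the remaining difference from an equidistant calendar with the same expected number of dates.
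In their experiments timing risk takes either sign, and Hawkes arrivals are worth less than Poisson arrivals of the same rate.
The rate therefore does not determine the price of a stream of opportunities.
Since simulation prices one reward and one stream at a time, it leaves open which feature of the stream does.

This paper answers that question when opportunities are frequent and stopping at maturity is allowed.
Take a stationary stream of unit rate, independent of the reward, and let $m<\infty$ be the mean time from a fixed instant to the next arrival.
Speed the stream up by a factor $\lambda$.
Under a regularity condition on the unrestricted problem, we show that
\begin{equation}\label{eq:intro}
 \text{unrestricted value}-\text{value on the stream}
 =\frac{c\,\Gamma_{\cC}+m\,\Gamma_{\cJ}+o(1)}{\lambda}\,.
\end{equation}
The constants $\Gamma_{\cC}$ and $\Gamma_{\cJ}$ are the expected costs of delay, per unit of time, at the unrestricted optimal stopping time.
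They collect the paths that reach the stopping region continuously and by a jump, respectively.
The constant $c$ is the same for all rewards and all dimensions.
We verify the regularity condition for convex piecewise affine payoffs of nondegenerate exponential jump-diffusions, which include the max-call contracts of \cite{DLSV}.

Our main results concern $c$.
A decision maker who takes the first opportunity after the unrestricted optimal time is late by $m/\lambda$ on average.
When she can see that time coming, she can do better by sometimes stopping early.
We prove that she then pays for exactly half of the mean wait, $c=m/2$, whenever the stream and her information about it are reversible in time.
This covers renewal streams and Cox streams with an observed reversible Markov intensity.
The equality can fail without reversibility, but only to a limited extent: every stream satisfies
\begin{equation}\label{eq:intro2}
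 \tfrac38\,m\le c\le\tfrac58\,m\,.
\end{equation}
No mixing condition is needed, and the decision maker may even know all arrival times in advance.

The constant $c$ is the value of a stopping problem for Brownian motion in a random environment, which we cannot solve explicitly.
We obtain the one-half law by pairing its value function with the derivative of the value function for the reversed stream.
This pairing takes the place of Wiener--Hopf duality for random walks.
For \eqref{eq:intro2} we find an energy that grows during each gap by at least a fixed multiple of the squared gap, whatever the other gaps are.
That step uses the comparison of profiles by steepness, an idea that goes back to \cite{KPP37}.

The closest earlier results concern the grid and the Poisson process.
For one-dimensional perpetual problems, first-order expansions are proved in \cite{DW02} for Poisson arrivals and in \cite{DW05} for a grid.
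The coefficient in \cite{DW05} is the variance of a limiting random walk overshoot, a quantity studied in \cite{L76}.
Formal matched expansions for finite horizons are given in \cite{H07} for Bermudan options and in \cite{HRW13} for penalization, which corresponds to Poisson arrivals.
The idea of passing to a Brownian problem near the boundary is taken from these papers and from \cite{C65}.
For more general models, \cite{MR16} characterize the value under renewal arrivals, \cite{ST26} prove that Erlang arrivals approximate a grid, and \cite{LR26} identify the high-intensity limit of Poisson stopping for Hunt processes.
We know of no earlier exact coefficient for streams with dependent gaps.

In summary, our contributions are the factorization \eqref{eq:intro} for general streams, the one-half law, and the bounds \eqref{eq:intro2}.
All three concern the leading order as $\lambda\to\infty$.
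We do not treat opportunity risk, or arrivals that themselves move the reward.

Section~\ref{sec:problem} formulates the problem and states the factorization.
Section~\ref{sec:constant} studies $c$.
Section~\ref{sec:options} applies the results to options and to timing risk, and Section~\ref{sec:con} concludes.
The longer proofs are in the Appendix.

\section{Optimal Stopping on a Fast Stream}\label{sec:problem}

We work on a probability space with a filtration $\mathbb{F}=(\cF_t)_{t\ge0}$ that satisfies the usual conditions, with $\cF_0$ trivial.
Throughout, $\beta$ is a standard Brownian motion and $q(x):=(x^+)^2$.

\subsection{Streams of opportunities}

Each arrival carries a mark in a standard Borel space, which records what the decision maker knows about the stream.
Given the current mark $\theta$, the next gap $\eta>0$ and the next mark $\theta'$ have law $Q(\theta;\mathrm{d}\eta,\mathrm{d}\theta')$.
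We fix an invariant law $\pi$ of the marks and write $\Pb_\pi$ for the law of the stationary chain $(\Theta_0,\eta_0,\Theta_1,\eta_1,\ldots)$.
With $\eta=\eta_0$, we assume that
\[
 \E_\pi[\eta]=1\,,\qquad m:=\tfrac12\E_\pi[\eta^2]=\tfrac12(1+\Var\eta)<\infty\,.
\]
A \emph{stream} is the corresponding time-stationary marked point process $(s_i,\Theta_i)_{i\in\mathbb{Z}}$, indexed so that $s_0\le0<s_1$.
After $s_1$ it evolves according to $Q$, and the Palm inversion formula (\cite{BB03}) gives
\begin{equation}\label{eq:palm}
 \E[f(s_1,\Theta_1)]=\E_\pi\int_0^{\eta}f(u,\Theta_1)\dd u\,,\qquad f\ge0\,.
\end{equation}
In particular, $m=\E[s_1]$ is the mean waiting time.

The \emph{reversed stream} has as its kernel the conditional law of $(\eta_0,\Theta_0)$ given $\Theta_1$ under $\Pb_\pi$.
It has the same $m$.
A stream is \emph{reversible} if $(\Theta_0,\eta_0,\Theta_1)$ and $(\Theta_1,\eta_0,\Theta_0)$ have the same law under $\Pb_\pi$.

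\begin{example}
\rm
(i) Renewal streams need no marks and are reversible.

(ii) Let a Cox process have a stationary, reversible Markov intensity $I$ of mean one, and mark each arrival with the current intensity.
If $m<\infty$, this is a reversible stream, because $(\Theta_0,\eta_0,\Theta_1)$ has the symmetric law
$\E[I_0I_\eta\exp(-\int_0^\eta I_s\dd s);I_0\in\mathrm{d}\theta,I_\eta\in\mathrm{d}\theta']\dd\eta$.

(iii) Every stationary simple point process with unit rate and finite mean waiting time becomes a stream if each arrival is marked with all past gaps.
Marking it with all past and future gaps describes perfect foresight of the arrivals.
\end{example}

\subsection{Problem definition}

The reward $Z$ is adapted and c\`adl\`ag on $[0,T]$, with $\E[\sup_t|Z_t|]<\infty$.
Let $Y=Y_0+M-A$ be the Doob--Meyer decomposition of its Snell envelope, and set
\[
 W:=Y-Z\,,\qquad \tau^*:=\inf\{t:W_t=0\}\le T\,.
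\]
We assume that $W_0>0$, and keep $W$ and $A$ constant after $T$.
Continuous contact and contact by a jump are the events
\[
 \cC:=\{\tau^*<T,\ W_{\tau^*-}=0\}\,,\qquad \cJ:=\{\tau^*<T,\ W_{\tau^*-}>0\}\,.
\]

The stream is independent of $\cF_\infty$.
To allow for feedback, we run it on a clock $\Lambda_t:=\int_0^t\ell_u\dd u$, where $\ell$ is adapted, c\`adl\`ag and bounded below by a constant $\underline\ell>0$.
There is no feedback if $\ell\equiv1$.
For $\lambda>0$, the opportunities $\tau_i$, $i\ge1$, are defined by $\lambda\Lambda_{\tau_i}=s_i$.
Let $\mathbb{F}^\lambda$ be generated by $\mathbb{F}$ and by the marked points that have already arrived.
We study
\begin{equation}\label{eq:problem}
 Y_0^\lambda:=\sup\big\{\E[Z_{\ft}]:\ \ft\text{ an }\mathbb{F}^\lambda\text{-stopping time},\ \ft\in\{\tau_i:\tau_i\le T\}\cup\{T\}\big\}\,.
\end{equation}
By independence, $M$ remains a martingale even if the whole stream is revealed at time zero.
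Hence every admissible $\ft$ satisfies
\begin{equation}\label{eq:regret}
 Y_0-\E[Z_{\ft}]=\E[W_{\ft}+A_{\ft}]\,.
\end{equation}
The first term on the right is the cost of stopping too early, and the second is the cost of stopping too late.

\subsection{A canonical problem and the factorization}

Near a smooth stopping boundary, $W$ is proportional to the squared distance from the stopping region, and $A$ to the time spent inside it.
This suggests the following problem, in which $\beta$ is independent of the stream.
For $y\ge0$, let
\begin{equation}\label{eq:canon}
 K_s:=q(y+\beta_s)+\int_0^s1_{\{y+\beta_u<0\}}\dd u\,,\qquad c(y):=\inf_\rho\E[K_\rho]\,.
\end{equation}
The infimum is over stopping times $\rho\in\{s_1,s_2,\ldots\}$ of the filtration generated by $\beta$ and the stream.

\begin{proposition}\label{prop:canon}
The infimum in \eqref{eq:canon} is attained, $c(y)$ is nonincreasing, and $c(0)\le m$.
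\end{proposition}
\begin{proof}
See Appendix~\ref{app:canon}.
\end{proof}

We call $c:=\lim_{y\to\infty}c(y)$ the \emph{stream constant}.
The next assumption says that the unrestricted problem has the local form \eqref{eq:canon}.
It does not involve the stream.

\begin{assumption}[Regular contact]\label{ass}
\rm
\ \begin{itemize}
\item[(a)] There is a progressively measurable $k\ge0$ such that $Z+\int_0^\cdot k_t\dd t$ is a submartingale.
There is an adapted $H\ge0$, c\`adl\`ag on $[0,T)$, such that $\mathrm{d}A_t=H_t1_{\{W_t=0\}}\dd\Lambda_t$.
Both $\sup_tk_t$ and $\sup_tH_t$ are integrable.
\item[(b)] Almost surely, $H$ is continuous at $\tau^*$ on $\cC$, and $W$ vanishes on a right neighborhood of $\tau^*$ on $\cJ$.
\item[(c)] Fix any $y>0$.
Put $\sigma:=\inf\{t:\lambda W_t\le y^2H_t\}$ and define $t(s)$ by $\lambda(\Lambda_{t(s)}-\Lambda_\sigma)=s$.
For each $\lambda$ there is an $(\cF_{t(s)})_{s\ge0}$-Brownian motion $\beta$ such that, as $\lambda\to\infty$,
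\[
 \lambda W_{t(s)}-H_\sigma\,q(y+\beta_s)\to0\,,\qquad
 \lambda A_{t(s)}-H_\sigma\int_0^s1_{\{y+\beta_u<0\}}\dd u\to0\,,
\]
uniformly for bounded $s$, in probability on $\cC$.
\end{itemize}
\end{assumption}

\begin{theorem}\label{thm:factor}
Let Assumption~\ref{ass} hold, and put $\Gamma_{\cC}:=\E[H_{\tau^*};\cC]$ and $\Gamma_{\cJ}:=\E[H_{\tau^*};\cJ]$.
\begin{itemize}
\item[(i)] For every stream,
\[
 \lim_{\lambda\to\infty}\lambda\,(Y_0-Y_0^\lambda)=c\,\Gamma_{\cC}+m\,\Gamma_{\cJ}\,.
\]
\item[(ii)] Suppose that $\ell\equiv1$ and that $\Pb(\tau^*\in\cdot\,,\cJ)$ is absolutely continuous.
Then the value $Y_0^{\mathrm{Ber},n}$ of stopping on the grid $\{iT/n:1\le i\le n\}$ satisfies
\[
 \lim_{n\to\infty}\frac nT\,(Y_0-Y_0^{\mathrm{Ber},n})=\tfrac14\Gamma_{\cC}+\tfrac12\Gamma_{\cJ}\,.
\]
\end{itemize}
\end{theorem}
\begin{proof}
See Appendix~\ref{app:factor}.
\end{proof}

\section{The Stream Constant}\label{sec:constant}

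\subsection{Time reversal and the one-half law}

Let $\check c$ be the constant of the reversed stream.

\begin{theorem}\label{thm:half}
Every stream satisfies $c+\check c\le m$.
Every reversible stream satisfies
\[
 c=\frac m2=\frac{1+\Var\eta}{4}\,.
\]
\end{theorem}
\begin{proof}
See Appendix~\ref{app:half}.
The proof gives an exact formula, \eqref{eq:exact}, for $m-c-\check c$ as an integral over the states in which the optimal rules of the two streams disagree.
\end{proof}

Thus, within the reversible class, the leading-order loss depends on the stream only through the variance of a single gap.
Serial correlation of the gaps has no effect on it.
The reversibility has to include the marks, as the following example shows.

\begin{proposition}\label{prop:alt}
If the gaps alternate between $1/10$ and $19/10$, and the mark tells which comes next, then $c<m/2$.
\end{proposition}
\begin{proof}
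See Appendix~\ref{app:bounds}.
\end{proof}

\subsection{Bounds for all streams}

Define
\begin{equation}\label{eq:kappa}
 \kappa:=\frac83\int_0^\infty\Big\{x^3-\big[\big(x^2-\E[q(\beta_1-x)]\big)^+\big]^{3/2}\Big\}\dd x\,.
\end{equation}
Quadrature gives $0.1422$ for the integral, so $\kappa=0.379\ldots>3/8$.

\begin{theorem}\label{thm:bounds}
Every stream satisfies $\kappa m\le c\le(1-\kappa)m$.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:bounds}.
\end{proof}

The marks do not affect $m$.
So, under Assumption~\ref{ass}, even perfect foresight of the arrivals removes at most two fifths of the leading-order loss.

\section{Application to Options and Timing Risk}\label{sec:options}

\subsection{Options on several assets}

Let $B$ be a $d$-dimensional Brownian motion.
Let $\Pi$ be an independent compound Poisson process whose L\'evy measure $\nu$, possibly zero, satisfies $\int e^{2|u|}\nu(\mathrm{d}u)<\infty$.
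Let $\mathbb{F}$ be their augmented filtration.
With products and exponentials taken componentwise, consider
\begin{equation}\label{eq:model}
 X_t=X_0\exp(\mu t+\Sigma B_t+\Pi_t)\,,\qquad Z_t=e^{-rt}g(X_t)\,,\qquad g=\max(g_1,\ldots,g_p)\,,
\end{equation}
where $X_0\in(0,\infty)^d$, the matrix $\Sigma$ is invertible, and the $g_i$ are distinct affine functions.
This covers puts, calls, baskets, spreads and max-calls.
Let $v$ be the American value function, so that $Y_t=e^{-rt}v(t,X_t)$.
Let $\cL$ be $\partial_t-r$ plus the generator of $X$, and set
\begin{equation}\label{eq:carry}
 h_i(t,x):=-\cL g_i(x)-\int(v-g_i)(t,xe^u)\,\nu(\mathrm{d}u)\,.
\end{equation}

\begin{theorem}\label{thm:options}
In the model \eqref{eq:model}, suppose that $v(0,X_0)>g(X_0)$ and that $\ell_t=\ell(t,X_t)$ for a continuous function $\ell\ge\underline\ell>0$.
Then Assumption~\ref{ass} holds, and $\Pb(\tau^*\in\cdot\,,\cJ)$ is absolutely continuous.
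On $\{\tau^*<T\}$ exactly one $g_i$ attains the maximum at $X_{\tau^*}$, and
\[
 H_{\tau^*}=h^*/\ell_{\tau^*}\,,\qquad h^*:=e^{-r\tau^*}h_i(\tau^*,X_{\tau^*})^+\,.
\]
\end{theorem}
\begin{proof}
See Appendix~\ref{app:options}.
Smoothness of multi-asset exercise boundaries without jumps is studied in \cite{LS09}.
We need much less and argue directly from convexity.
\end{proof}

For a max-call without jumps, with strike $\mathcal{K}$ and dividend yield $\delta$, \eqref{eq:carry} is the usual cost of carry $\delta x_i-r\mathcal{K}$.

\subsection{Timing risk}

Normalize the clock so that $\E[\Lambda_T]=T$.
The expected number of arrivals up to $T$ is then $\lambda T$, and the timing risk of \cite{DLSV} is
\[
 R_T^\lambda:=Y_0^\lambda-Y_0^{\mathrm{Ber},\lceil\lambda T\rceil}\,.
\]

\begin{corollary}\label{cor:timing}
Under the conditions of Theorem~\ref{thm:options}, with $\E[\Lambda_T]=T$, every stream satisfies
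\begin{equation}\label{eq:timing}
 \lim_{\lambda\to\infty}\lambda R_T^\lambda
 =\E\Big[h^*\Big(\frac14-\frac{c}{\ell_{\tau^*}}\Big);\cC\Big]
 +\E\Big[h^*\Big(\frac12-\frac{m}{\ell_{\tau^*}}\Big);\cJ\Big]\,.
\end{equation}
If $\ell\equiv1$, then the following hold.
\begin{itemize}
\item[(i)] For a reversible stream, the limit is $-(\tfrac14\Gamma_{\cC}+\tfrac12\Gamma_{\cJ})\Var\eta$.
\item[(ii)] If $\Var\eta\ge1/3$, the limit is nonpositive, and it is negative unless $\Gamma_{\cC}=\Gamma_{\cJ}=0$.
This applies to all Cox and linear Hawkes streams, whatever their marks.
\end{itemize}
\end{corollary}
\begin{proof}
Subtract part (i) of Theorem~\ref{thm:factor}, applied with the clock $\ell$, from part (ii), applied with $\ell\equiv1$.
This gives \eqref{eq:timing}, and (i) follows from Theorem~\ref{thm:half}.
If $\Var\eta\ge1/3$, then $m\ge2/3$ and $c\ge\kappa m>1/4$.
For a Cox stream, Jensen's inequality gives $\Pb(s_1>u)\ge e^{-u}$.
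A linear Hawkes process is a Poisson cluster process (\cite{HO74}), so the number of clusters that meet $(0,u]$ is Poisson with mean at most $u$, and the same bound holds.
In both cases $m\ge1$, that is, $\Var\eta\ge1$.
\end{proof}

In particular, Poisson arrivals need twice as many opportunities as a grid to achieve the same leading-order loss.
As an illustration, take the five-asset max-call with $X_0=100$ and $T=3$ in Tables~2 and~4 of \cite{DLSV}.
Those tables imply the values $26.116$ and $26.321$ for grids of $9$ and $15$ dates.
Ignoring remainders, Theorem~\ref{thm:factor}(ii) gives $\Gamma_{\cC}\approx6.2$.
Corollary~\ref{cor:timing} then predicts a Poisson timing risk of $-0.31$ at $\lambda=5$, against the simulated $-0.27$.

\subsection{Clustering and feedback}

Consider a stationary Hawkes stream of unit rate whose intensity decays at rate $\alpha$ to a baseline $\psi$.
Between arrivals the intensity is deterministic, so Jensen's inequality gives
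\[
 e^{-\psi u-(1-\psi)/\alpha}\le\Pb(s_1>u)\le e^{-\psi u}\,.
\]
For the parameters $\alpha=1$ and $\psi=0.1$ used in \cite{DLSV}, we obtain $m>4$ and $c>3/2$.
When this stream is sped up, its leading-order loss is at least three times the Poisson loss.

Formula \eqref{eq:timing} also shows how feedback can reverse the sign of timing risk.
Only the arrival rate at the unrestricted exercise time enters.
For a Poisson stream, the limit is nonpositive if $\ell_{\tau^*}\le2$ a.s.\ on $\{\tau^*<T\}$, and nonnegative if $\ell_{\tau^*}\ge2$ a.s.\ on that event.

\section{Conclusion}\label{sec:con}

For problems with regular contact and a stopping right at maturity, the price of a fast stationary stream is governed by its mean waiting time.
A jump into the stopping region costs the whole mean wait.
A continuous approach costs exactly half of it if the stream is reversible, and between three eighths and five eighths of it in general.

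We have not determined the best constant in Theorem~\ref{thm:bounds}.
We also do not know whether $c\ge1/4$ for non-reversible streams with $\Var\eta<1/3$, or whether $c\ge1/2$ for all Cox and Hawkes streams.
Opportunity risk arises close to maturity and requires a separate analysis.

\appendix
\section{Proofs and Technical Details}

\subsection{The canonical problem}\label{app:canon}

Write $P_uf(x):=\E[f(x+\beta_u)]$.
For functions of $(\theta,x)$, a prime denotes the $x$-derivative, and $\ip{f_1}{f_2}:=\iint f_1f_2\dd x\,\pi(\mathrm{d}\theta)$.
Define
\begin{gather*}
 \cQ f(\theta,x):=\int Q(\theta;\mathrm{d}\eta,\mathrm{d}\theta')\,P_\eta f(\theta',\cdot)(x)\,,\qquad
 e(\theta):=\E_\pi[\eta\mid\Theta_0=\theta]\,,\\
 G(\theta,x):=\E_\pi\Big[\int_0^\eta\Pb(x+\beta_s<0)\dd s\,\Big|\,\Theta_0=\theta\Big]\,.
\end{gather*}
A check marks the corresponding object for the reversed stream.
Statements about $\theta$ hold $\pi$-a.e.
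By It\^o's formula, the symmetry of the heat kernel, and $\E[q(\beta_s)]=s/2$,
\begin{equation}\label{eq:basic}
 \cQ q=q+e-G\,,\qquad \ip{f_1}{\cQ f_2}=\ip{\check{\cQ}f_1}{f_2}\quad(f_1,f_2\ge0)\,,\qquad \ip{q'}{G}=\ip{q'}{\check G}=\frac m2\,.
\end{equation}

Set $D_0:=0$ and $D_{n+1}:=\min(q,G+\cQ D_n)$.
With $w_n:=q-D_n$ and $S_n:=(e-\cQ w_n)^+$, this recursion becomes
\begin{equation}\label{eq:rec}
 w_{n+1}=(\cQ w_n-e)^+=\cQ w_n-e+S_n\,,\qquad D_{n+1}+S_n=G+\cQ D_n\,.
\end{equation}
The monotone limits $D_n\uparrow D$, $S_n\uparrow S$ and $w_n\downarrow w$ satisfy the same relations.
By induction, $w_n$ is convex and nondecreasing in $x$, with $0\le w_n\le q$.
So $S_n$ is nonincreasing in $x$, and $w_n'(\theta,x)\le w_n(\theta,2x)/x\le4x$ for $x>0$.
Consequently, almost everywhere,
\begin{equation}\label{eq:dom}
 0\le w_n'\le2q'\,,\qquad |D_n'|\le q'\,,\qquad w_n'\to w'\,,\qquad S\,w'=0\,.
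\end{equation}
The last relation holds because $w$ vanishes on the open half-line where $S>0$.

\medskip
\begin{proof}[Proof of Proposition~\ref{prop:canon}]
\emph{Step 1: dynamic programming.}
Let $\mathcal{H}$ be generated by the marked points in $(-\infty,0]$, and put
\[
 U_n(y):=\E\Big[\int_0^{s_1}1_{\{y+\beta_s<0\}}\dd s+D_n(\Theta_1,y+\beta_{s_1})\,\Big|\,\mathcal{H}\Big]\ \uparrow\ U(y)\,.
\]
For a rule $\rho\in\{s_1,s_2,\ldots,\infty\}$, define the truncated cost
\begin{equation}\label{eq:trunc}
 K^{(n)}_\rho:=q(y+\beta_\rho)1_{\{\rho\le s_n\}}+\int_0^{\rho\wedge s_{n+1}}1_{\{y+\beta_s<0\}}\dd s\,.
\end{equation}
Backward induction gives $\E[K^{(n)}_\rho\mid\mathcal{H}]\ge U_n(y)$.
Since $K^{(n)}_\rho\le K_\rho$ for finite $\rho$, we get $c(y)\ge\E[U(y)]$.

Let $\rho^\circ$ be the first $s_i$ with $w(\Theta_i,y+\beta_{s_i})=0$.
Up to this index, the sequence
\[
 D(\Theta_i,y+\beta_{s_i})+\int_0^{s_i}1_{\{y+\beta_s<0\}}\dd s\,,\qquad i\ge1\,,
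\]
is a nonnegative martingale.
Brownian motion spends infinite time below $-y$, so $\rho^\circ<\infty$ a.s.
Fatou's lemma gives $\E[K_{\rho^\circ}\mid\mathcal{H}]\le U(y)$.
Thus $\rho^\circ$ is optimal, and $c_n(y):=\E[U_n(y)]\uparrow c(y)$.

\emph{Step 2: a growth rate.}
Let $q_y:=q(\cdot-y)$ and $a_n(y):=\ip{q_y'}{D_n}$.
By \eqref{eq:basic}, $\check{\cQ}q_y'=q_y'-\check G'(\cdot,\cdot-y)$.
The function $-\check G'$ is the conditional mean of the heat kernel integrated over the preceding gap.
Therefore \eqref{eq:palm} gives
\begin{align*}
 \ip{q_y'}{G}&=\E_\pi\int_0^\eta\E[q(\beta_u-y)]\dd u=\E\int_0^{s_1}1_{\{y+\beta_s<0\}}\dd s\,,\\
 -\ip{\check G'(\cdot,\cdot-y)}{D_n}&=\E_\pi\int_0^\eta P_uD_n(\Theta_1,\cdot)(y)\dd u=\E[D_n(\Theta_1,y+\beta_{s_1})]\,.
\end{align*}
As $D_n\le q$, both quantities are finite, and both are at most $m/2$ when $y=0$.
So $c(0)\le m$.
Pairing \eqref{eq:rec} with $q_y'$ yields
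\[
 a_{n+1}(y)+\ip{q_y'}{S_n}=a_n(y)+c_n(y)\,.
\]
All terms are finite by induction.
Since $a_n(0)$ increases, $\ip{q'}{S}\le m$.
Moreover,
\[
 a_n(y)/n\to c(y)-\ip{q_y'}{S}\,.
\]
This limit does not depend on $y$.
Indeed, for every $b>0$,
\[
 0\le a_n(0)-a_n(y)\le2y\ip{1}{D_n}\le2y\Big(\frac{b^3}{3}+\frac{a_n(0)}{2b}\Big)\,,
\]
and $a_n(0)\le mn$.
As $\ip{q_y'}{S}\downarrow0$ when $y\to\infty$, the function $c(y)$ is nonincreasing and
\begin{equation}\label{eq:growth}
 c=\lim_{n\to\infty}\frac{\ip{q'}{D_n}}{n}=c(0)-\ip{q'}{S}\,.
\end{equation}
\end{proof}

\subsection{Time reversal}\label{app:half}

\begin{proof}[Proof of Theorem~\ref{thm:half}]
If $f\ge0$ is nonincreasing and $\int q'f\dd x<\infty$, then $x^2f(x)\to0$ as $x\to\infty$.
Since $0\le D_n\le D\le q$, the two integrations by parts below have no boundary terms.

First, Step 2 above gives
\[
 c(0)=\frac m2-\ip{\check G'}{D}=\frac m2+\ip{\check G}{D'}=m-\ip{\check G}{w'}\,.
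\]
Inserting this in \eqref{eq:growth} and applying the result to the reversed stream, we obtain
\begin{equation}\label{eq:first}
 \check c=m-\ip{G}{\check w'}-\ip{q'}{\check S}\,.
\end{equation}

Second, $\check w_0=q$ and $D_0=0$, so
\begin{equation}\label{eq:tele}
 \ip{q'}{D_n}=\sum_{j+k=n-1}\Big(\ip{\check w_k'}{D_{j+1}}-\ip{\check w_{k+1}'}{D_j}\Big)\,.
\end{equation}
All terms are finite by \eqref{eq:dom}.
Differentiating \eqref{eq:rec} for the reversed stream gives $\check{\cQ}\check w_k'=\check w_{k+1}'-\check S_k'$.
Hence the summand in \eqref{eq:tele} equals
\[
 \ip{\check{\cQ}\check w_k'-\check w_{k+1}'}{D_j}+\ip{\check w_k'}{G-S_j}
 =\ip{\check S_k}{D_j'}+\ip{\check w_k'}{G-S_j}\,.
\]
The integrands on the right are dominated by $q'(\check S+2G+2S)$, which is integrable.
So the summands are bounded and converge as $j,k\to\infty$.
Dividing \eqref{eq:tele} by $n$ and using \eqref{eq:growth}, we find
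\begin{equation}\label{eq:second}
 c=\ip{\check S}{q'-w'}+\ip{\check w'}{G-S}\,.
\end{equation}
The sum of \eqref{eq:first} and \eqref{eq:second} is
\begin{equation}\label{eq:exact}
 c+\check c=m-\ip{\check S}{w'}-\ip{S}{\check w'}\,.
\end{equation}
Both pairings are nonnegative.
For a reversible stream, $\check c=c$, $\check S=S$ and $\check w=w$, and both pairings vanish by \eqref{eq:dom}.
\end{proof}

\subsection{The energy inequality}\label{app:bounds}

Let $\mathcal{W}$ be the class of convex functions $f:\R\to\R$ such that $0\le f\le q$, $f'\ge2\sqrt f$ a.e., and $q-f$ has Gaussian decay at $+\infty$.
It contains $q$.
For $\Delta>0$, put
\[
 T_\Delta f:=(P_\Delta f-\Delta)^+\,,\qquad \Phi(f):=\frac43\int\big(q^{3/2}-f^{3/2}\big)\dd x\,.
\]
We have $P_1q(x)-1=x^2-\E[q(\beta_1-x)]$, which is negative for $x\le0$.
By \eqref{eq:kappa} and Brownian scaling, $\Phi(T_\Delta q)=\kappa\Delta^2/2$.

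\begin{lemma}\label{lem:energy}
Let $f\in\mathcal{W}$.
For $u>0$, put $\varphi_u:=P_uf-u$ and $\varphi_u^\circ:=P_uq-u$.
\begin{itemize}
\item[(i)] If $\varphi_u(x)=\varphi_u^\circ(x^\circ)$, then $\varphi_u'(x)\ge(\varphi_u^\circ)'(x^\circ)$.
\item[(ii)] For all $\Delta>0$, we have $T_\Delta f\in\mathcal{W}$ and $\Phi(T_\Delta f)\ge\Phi(f)+\kappa\Delta^2/2$.
\end{itemize}
\end{lemma}
\begin{proof}
(i) Let $\chi(\xi):=f(x+\xi)-q(x^\circ+\xi)$, so that $\E[\chi(\beta_u)]=0$.
Where $\sqrt f$ is positive, its slope is at least one.
Hence, unless $\chi\equiv0$, the set $\{\chi>0\}$ is a half-line $(\xi_0,\infty)$.
Differentiating the heat kernel gives
\[
 \varphi_u'(x)-(\varphi_u^\circ)'(x^\circ)=\frac1u\E[\beta_u\chi(\beta_u)]=\frac1u\E[(\beta_u-\xi_0)\chi(\beta_u)]\ge0\,.
\]

(ii) The function $\varphi_u$ is smooth, convex and strictly increasing, with range $(-u,\infty)$.
For $z>0$, let $R_u(z)$ be the value of $\varphi_u'/(2\sqrt{\varphi_u})$ at the point where $\varphi_u=z$.
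Define $R_u^\circ$ from $\varphi_u^\circ$ in the same way.
The inequality $\Var((x+\beta_u)^+)\le u$ says that $((\varphi_u^\circ)')^2\ge4\varphi_u^\circ$.
Together with (i), this gives
\begin{equation}\label{eq:steep}
 R_u\ge R_u^\circ\ge1\,.
\end{equation}
Furthermore,
\[
 q-\varphi_u=\int_0^u\Pb(\cdot+\beta_s<0)\dd s+P_u(q-f)\ge0\,.
\]
This function and its first two derivatives have Gaussian decay at $+\infty$, locally uniformly in $u>0$.
Thus $T_\Delta f\in\mathcal{W}$, and we may differentiate $\Phi(\varphi_u^+)$ under the integral.
Let $b$ be the zero of $\varphi_u$.
Using $\partial_u\varphi_u=\frac12\varphi_u''-1$ and integrating by parts, we get
\begin{align*}
 \frac{\mathrm{d}}{\mathrm{d}u}\Phi(\varphi_u^+)
 &=\int_b^\infty\sqrt{\varphi_u}\,(2-\varphi_u'')\dd x\\
 &=\lim_{a\to\infty}\Big\{\int_b^a\Big(2\sqrt{\varphi_u}+\frac{(\varphi_u')^2}{2\sqrt{\varphi_u}}\Big)\dd x-\sqrt{\varphi_u(a)}\,\varphi_u'(a)\Big\}\\
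 &=\int_0^\infty\Big(R_u(z)+\frac1{R_u(z)}-2\Big)\dd z\,.
\end{align*}
In the last step we substituted $z=\varphi_u(x)$ and used $\sqrt{\varphi_u}\,\varphi_u'-2\varphi_u\to0$ at $+\infty$.
The function $R+1/R$ increases on $[1,\infty)$.
By \eqref{eq:steep}, the derivative is therefore at least its value for $f=q$.
Also, $\Phi(\varphi_u^+)\to\Phi(f)$ as $u\downarrow0$, by dominated convergence.
Integration over $(0,\Delta]$ gives $\Phi(T_\Delta f)-\Phi(f)\ge\Phi(T_\Delta q)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:bounds}]
Let $f_n:=T_{\eta_0}\cdots T_{\eta_{n-1}}q$.
By \eqref{eq:rec}, the Markov property and Jensen's inequality, induction gives $w_n(\Theta_0,\cdot)\le\E_\pi[f_n\mid\Theta_0]$.
Convexity of $z\mapsto z^{3/2}$ gives $\int q'(q-f_n)\dd x\ge\Phi(f_n)$.
Applying Lemma~\ref{lem:energy} $n$ times, we obtain
\[
 \ip{q'}{D_n}\ge\E_\pi[\Phi(f_n)]\ge\frac\kappa2\sum_{j=0}^{n-1}\E_\pi[\eta_j^2]=n\kappa m\,.
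\]
So $c\ge\kappa m$ by \eqref{eq:growth}.
The same bound holds for $\check c$, and Theorem~\ref{thm:half} gives $c\le m-\check c\le(1-\kappa)m$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:alt}]
Let mark $1$ precede the gap $\Delta=19/10$ and mark $2$ the gap $\delta=1/10$.
Let $b_\theta$ be the largest zero of $w(\theta,\cdot)$.
Part (i) of Lemma~\ref{lem:energy} does not use the decay condition, so it applies to the limit $w(2,\cdot)$ of functions in $\mathcal{W}$.
The zero of $\varphi_\Delta^\circ$ is positive.
Hence the right slope of $w(1,\cdot)=T_\Delta w(2,\cdot)$ at $b_1$ is at least $(\varphi_\Delta^\circ)'(0)=\sqrt{2\Delta/\pi}$.
By convexity,
\[
 P_\delta w(1,\cdot)(b_1)\ge\sqrt{\Delta\delta}/\pi>\delta\,,
\]
so $b_2<b_1$.
Reversal only interchanges the two marks, so $\check c=c$ and $\check w(1,\cdot)=w(2,\cdot)$.
On $(b_2,b_1)$, both $S(1,\cdot)$ and $\check w'(1,\cdot)$ are positive.
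Now \eqref{eq:exact} gives $2c<m$.
\end{proof}

\subsection{The factorization}\label{app:factor}

\begin{proof}[Proof of Theorem~\ref{thm:factor}]
Fix $y>0$ and $\delta\in(0,T)$.
Unless stated otherwise, limits are taken as $\lambda\to\infty$.

\emph{Step 1: localization.}
The times $\sigma\le\tau^*$ increase to a limit $\sigma_\infty$.
Since $W-\int_0^\cdot k_t\dd t$ is a supermartingale and $\lambda W_\sigma\le y^2\sup_tH_t$,
\[
 \E[W_{\sigma_\infty}]\le\E[W_\sigma]+\E\int_\sigma^{\sigma_\infty}k_t\dd t\to0\,.
\]
Thus $\sigma\uparrow\tau^*$.
The same argument, which uses only part (a) of Assumption~\ref{ass}, gives
\begin{equation}\label{eq:announce}
 \inf\{t:W_t\le1/n\}\uparrow\tau^*\,,\qquad n\to\infty\,.
\end{equation}
So $W$ is bounded away from zero on compact subsets of $[0,\tau^*)$.

Put $\iota:=\inf_{t<\sigma}\lambda W_t$.
On $\cJ$ we have $\sigma=\tau^*$ for large $\lambda$, and $\iota\to\infty$.
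On $\cC$ we have $H_\sigma\to H_{\tau^*}$ and $\liminf\iota\ge y^2H_{\tau^*}$; if $H_{\tau^*}>0$, then also $\sigma<\tau^*$.
Define the $\cF_\sigma$-measurable events
\[
 \Omega_\lambda:=\{\sigma\le T-\delta\}\,,\qquad \cC_\lambda:=\Omega_\lambda\cap\{\sigma<\tau^*\}\,,\qquad \cJ_\lambda:=\Omega_\lambda\cap\{\sigma=\tau^*\}\,.
\]
Then $\Omega_\lambda\downarrow\{\tau^*\le T-\delta\}$.
With $H^\delta:=H_{\tau^*}1_{\{\tau^*\le T-\delta\}}$, we obtain
\begin{equation}\label{eq:weights}
 H_\sigma1_{\cC_\lambda}\to H^\delta1_{\cC}\,,\qquad H_\sigma1_{\cJ_\lambda}\to H^\delta1_{\cJ}\,,\qquad\text{a.s.\ and in }L^1\,.
\end{equation}

Let $\xi_s:=y+\beta_s$ on $\cC_\lambda$ and $\xi_s:=-1$ on $\cJ_\lambda$.
From now on, $K$ and $K^{(n)}$ are defined by \eqref{eq:canon} and \eqref{eq:trunc} with $\xi$ in place of $y+\beta$.
By parts (b) and (c) of Assumption~\ref{ass},
\begin{equation}\label{eq:local}
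 1_{\Omega_\lambda}\sup_{s\le L}\Big(\big|\lambda W_{t(s)}-H_\sigma q(\xi_s)\big|+\Big|\lambda A_{t(s)}-H_\sigma\int_0^s1_{\{\xi_u<0\}}\dd u\Big|\Big)\to0
\end{equation}
in probability, for every $L$.
On $\cC\cap\{H_{\tau^*}=0\}$ the choice of $\xi$ is immaterial, because all terms tend to zero.

Shift the stream by $\lambda\Lambda_\sigma$, and denote the result again by $(s_i,\Theta_i)$.
By stationarity and independence, the shifted stream has the original law and is independent of $\cF_\infty$.
Almost surely $\sigma$ is not an arrival, and the later arrivals are $t(s_1),t(s_2),\ldots$.
The information at time $t(s)$ consists of $\cF_{t(s)}$ and the shifted stream up to $s$.
In this filtration $(\Theta_i,y+\beta_{s_i})_{i\ge1}$ is a Markov chain with transition operator $\cQ$.
So Step 1 of Appendix~\ref{app:canon} applies conditionally on $\cF_\sigma\vee\mathcal{H}$.

\emph{Step 2: the lower bound.}
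Let $\ft$ be admissible and fix $n$.
On $\{\ft<\sigma\}$ we have $\lambda W_{\ft}\ge\iota$.
On $\Omega_\lambda\cap\{\ft\ge\sigma\}$, define $\rho$ by $\ft=t(\rho)$ if $\ft<T$, and let $\rho:=\infty$ otherwise.
On this event,
\[
 \lambda(W_{\ft}+A_{\ft})\ge H_\sigma K^{(n)}_\rho-\epsilon_\lambda\,,
\]
where $\epsilon_\lambda\ge0$ does not depend on $\ft$ and tends to zero in probability.
This follows from \eqref{eq:local}, since the law of $s_{n+1}$ is fixed and $\Pb(\Omega_\lambda,\,t(s_{n+1})\ge T)\to0$.
The left side is nonnegative, so we may take
\[
 \epsilon_\lambda\le1_{\Omega_\lambda}H_\sigma\Big(s_{n+1}+\sup_{s\le s_n}q(y+\beta_s)\Big)\,.
\]
The last factor is independent of $\cF_\sigma$ and has a fixed law.
It is integrable because $\E[s_{n+1}]\le(n+1)\E_\pi[\eta^2]$, by Palm inversion and the Cauchy--Schwarz inequality.
Hence the $\epsilon_\lambda$ are uniformly integrable, and $\E[\epsilon_\lambda]\to0$.

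Given $\cF_\sigma\vee\mathcal{H}$, the mean of $K^{(n)}_\rho$ is at least $U_n(y)$ on $\cC_\lambda$.
On $\cJ_\lambda$ it is at least $V:=\E[s_1\mid\mathcal{H}]$.
By \eqref{eq:regret},
\[
 \lambda(Y_0-Y_0^\lambda)\ge\E[\iota\wedge H_\sigma U_n(y);\cC_\lambda]+\E[\iota\wedge H_\sigma V;\cJ_\lambda]-o(1)\,.
\]
The variables $U_n(y)$ and $V$ have fixed laws and are independent of $\cF_\infty$.
Apply Fatou's lemma with \eqref{eq:weights}, and then let $n\to\infty$ and $\delta\to0$.
This gives
\[
 \liminf\lambda(Y_0-Y_0^\lambda)\ge\E[y^2\wedge U(y)]\,\Gamma_{\cC}+m\,\Gamma_{\cJ}\,.
\]
Since $D\le q$, we have $U(y)\le y^2+V$.
Also $\Pb(U(y)>y^2)\le m/y^2$.
So $\E[(U(y)-y^2)^+]\to0$, and $\E[y^2\wedge U(y)]\to c$ as $y\to\infty$.

\emph{Step 3: the upper bound.}
Let $\rho^\circ$ be the optimal canonical rule on $\cC_\lambda$, and let $\rho^\circ:=s_1$ on $\cJ_\lambda$.
Fix $L,\epsilon>0$, and take $\lambda$ so large that $t(L)<T$ on $\Omega_\lambda$.
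On $\Omega_\lambda$, stop at $t(\rho^\circ)$ provided that
\[
 \rho^\circ\le L\qquad\text{and}\qquad\lambda(W+A)_{t(\rho^\circ)}\le H_\sigma K_{\rho^\circ}+\epsilon\,.
\]
Let $F$ be the event that this stop does not occur.
Let $\zeta$ be the first zero of $W$ at or after $t(L)$ on $\Omega_\lambda$, and let $\zeta:=\tau^*$ elsewhere.
On $F$, stop at the first arrival after $\zeta$, or at $T$ if that comes first.
This defines an admissible $\ft$.

On $\Omega_\lambda$ we have $\lambda A_\zeta=\lambda A_{t(L)}\le L\sup_tH_t$, and elsewhere $A_\zeta=0$.
By \eqref{eq:local}, $\Pb(F\cap\Omega_\lambda\cap\{\rho^\circ\le L\})\to0$.
On $\{\rho^\circ>L\}$ we have $\int_0^L1_{\{\xi_u<0\}}\dd u\le K_{\rho^\circ}$.
Using \eqref{eq:local} and \eqref{eq:weights}, we get
\[
 \limsup\lambda\,\E\big[(W_{\ft}+A_{\ft})1_{F^c}+A_\zeta1_F\big]
 \le\lim\E[H_\sigma K_{\rho^\circ};\Omega_\lambda]+\epsilon\le c(y)\Gamma_{\cC}+m\Gamma_{\cJ}+\epsilon\,.
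\]

It remains to bound the cost after $\zeta$.
Since $\zeta$ is an $\mathbb{F}$-stopping time, the waiting time $\gamma$ of the original stream at $\lambda\Lambda_\zeta$ has the law of $s_1$ and is independent of $\cF_\infty$.
Optional sampling, with the stream revealed at time zero, gives
\[
 \lambda\,\E[W_{\ft}+A_{\ft}-A_\zeta;F]=\lambda\,\E[Z_\zeta-Z_{\ft};F]
 \le\underline\ell^{-1}\,\E\big[\gamma\sup_tk_t;\,F\cap\{\zeta<T\}\big]\,.
\]
The variable $\gamma\sup_tk_t$ has a fixed integrable law, and
\[
 \Pb(F,\,\zeta<T)\le\Pb(\Omega_\lambda,\,\rho^\circ>L)+\Pb(T-\delta<\tau^*<T)+o(1)\,.
\]
The first probability on the right tends to zero as $L\to\infty$, uniformly in $\lambda$.
Let $L\to\infty$ and $\delta,\epsilon\to0$, and finally $y\to\infty$.
This proves (i).

\emph{Step 4: the grid.}
Put $\lambda=n/T$.
The stream with unit gaps has $m=1/2$, and $c=1/4$ by Theorem~\ref{thm:half}.
The only change from (i) is that the first date $s_1=u\in[0,1)$ at or after $\sigma$ is now $\cF_\sigma$-measurable.
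Write $U(y;u)$ for the optimal canonical cost given $s_1=u$, so that $c(y)=\int_0^1U(y;u)\dd u$.

Taking the first date after the path hits zero costs at most one, because $K_s-s$ is a martingale.
Hence $D\le1$, and $\rho^\circ$ never stops above level one.
Let $y>1$, and let $\tau$ be the time at which $y+\beta$ hits one.
The strong Markov property gives
\[
 U(y;u)=\E\big[U\big(1;(u-\tau)\bmod1\big)\big]\,.
\]
The density of $\tau$ is unimodal, and its maximum tends to zero as $y\to\infty$.
So $\tau\bmod1$ becomes uniform in total variation, and $U(y;u)$ converges, uniformly in $u$, to a constant.
Integration over $u$ identifies this constant as $c=1/4$.

For fixed $y$, Dini's theorem shows that $U_n(y;u)\uparrow U(y;u)$ uniformly in $u\in[0,1]$.
The expected time below zero before $\rho^\circ$ is at most one, so $\Pb(\rho^\circ>L)\to0$ uniformly in $u$ as well.
Also $\gamma\le1$.
Steps 2 and 3 therefore give the term $\frac14\Gamma_{\cC}$.
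On $\cJ$ they give the limit of $\E[H_{\tau^*}(\lceil\lambda\tau^*\rceil-\lambda\tau^*);\cJ]$.
By absolute continuity and the Riemann--Lebesgue lemma, this limit is $\frac12\Gamma_{\cJ}$.
\end{proof}

\subsection{Regular contact for options}\label{app:options}

In this subsection, $C$ is a constant that may change from line to line.
We need a case of Caffarelli's classification of global solutions of the obstacle problem (\cite{C98}), and include a short proof.

\begin{lemma}\label{lem:liouville}
Let $u\ge0$ be convex on $\R^d$ with bounded Hessian.
Suppose that $u(0)=y^2$ with $y>0$, that $\frac12\Delta u=1_{\{u>0\}}$ a.e., and that $u$ is nonincreasing in an open cone of directions.
Then $u(\xi)=q(y+\mathbf{n}\cdot\xi)$ for a unit vector $\mathbf{n}$.
\end{lemma}
\begin{proof}
Let $\phi$ be minus the derivative of $u$ in an interior direction of the cone.
Then $|\nabla u|\le C\phi$.
The function $\phi$ has linear growth, vanishes on the convex set $N:=\{u=0\}$, and is harmonic outside $N$.
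Start a Brownian motion $B$ at any $\xi_0\notin N$, and let $\tau$ be its hitting time of $N$.
Then $\E[\phi(B_{t\wedge\tau})]=\phi(\xi_0)$.
By convexity, $u(\xi)-u(\xi_0)\le C|\xi-\xi_0|\phi(\xi)$.
Hence, for every $\alpha>1/2$,
\[
 \E[t\wedge\tau]=\E[u(B_{t\wedge\tau})]-u(\xi_0)
 \le Ct^\alpha\phi(\xi_0)+C\,\E\big[1+|B_t|^2;|B_t-\xi_0|>t^\alpha\big]=O(t^\alpha)\,.
\]
So $\tau$ has finite moments of all orders below $1/2$.
In particular $N$ is nonempty, and therefore contains an open cone.

If $N$ were not a half-space, it would lie in two half-spaces with linearly independent normals.
Its complement would then contain the product of $\R^{d-2}$ and a planar wedge of angle $\vartheta>\pi$.
By \cite{S58}, the exit time of Brownian motion from this wedge has an infinite moment of order $\pi/(2\vartheta)<1/2$, which is a contradiction.
Thus $N$ is a half-space.
The function $u-\operatorname{dist}(\cdot,N)^2$ is harmonic on $\R^d$ and vanishes on $N$, so it is zero.
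\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:options}]
\emph{Step 1: part (a).}
With $k_t:=C(1+|X_t|)$, each process $e^{-rt}g_i(X_t)+\int_0^tk_s\dd s$ is a submartingale, and hence so is their maximum.
The function $v$ is continuous, convex and Lipschitz in $x$, and nonincreasing in $t$.

Let $v^E$ be the European value function.
The submartingale property gives $v(T-\delta,x)\le v^E(T-\delta,x)+C\delta(1+|x|)$.
Dynamic programming at time $T-\delta$ then gives
\[
 v(t,x)-v(t+\delta,x)\le v^E(t,x)-v^E(t+\delta,x)+C\delta(1+|x|)\,.
\]
By Gaussian smoothing, $|\partial_tv^E|\le C(1+|x|)$ for $t$ bounded away from $T$.
For such $t$ we therefore have
\begin{equation}\label{eq:lip}
 0\le-\partial_tv\le C(1+|x|)\,.
\end{equation}

The supermartingale and martingale properties of $Y$ imply, in the sense of distributions, that $\cL v\le0$ with equality on $\{v>g\}$; cf.\ \cite{JLL90,LM08}.
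The Hessian of $v$ is nonnegative, $\Sigma$ is invertible, and all other terms in $\cL v$ are locally bounded.
So the Hessian is locally bounded for $t<T$.
Since $X_t$ has a density, It\^o's formula extends to $v$ by mollification, and $\mathrm{d}A_t=-e^{-rt}\cL v(t,X_t)\dd t$.

Put $f_i:=v-g_i\ge0$ and $E_i:=\{(t,x):t<T,\ f_i(t,x)=0\}$.
The sections $E_i(t)$ are convex and increase with $t$.
As $v(t,\cdot)$ is differentiable and the $g_i$ are distinct, the relatively closed sets $E_i$ are disjoint.
Hence $E_i$ lies in the open set $O_i$ on which $g_i>g_j$ for all $j\ne i$.
The derivatives of $f_i$ vanish a.e.\ on $E_i$, so $h_i=-\cL v\ge0$ a.e.\ on $E_i$.
If $\cL_0$ denotes the generator of $X$ with $\Pi$ removed, then
\begin{equation}\label{eq:obstacle}
 \big(\partial_t+\cL_0-r-\nu(\R^d)\big)f_i=h_i1_{\{f_i>0\}}\qquad\text{a.e.\ in }O_i\,.
\end{equation}
The $h_i$ are continuous.
Choose a continuous $h$ on $[0,T)\times(0,\infty)^d$ with $0\le h\le C(1+|x|)$ and $h=h_i^+$ on $E_i$.
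Then (a) holds with $H_t:=e^{-rt}h(t,X_t)/\ell_t$ for $t<T$ and $H_T:=0$.

\emph{Step 2: part (b).}
On $\cC$, the times in \eqref{eq:announce} are strictly smaller than $\tau^*$.
By quasi-left-continuity, $X$ and $H$ are a.s.\ continuous at $\tau^*$ on $\cC$.
On $\cJ$, the time $\tau^*$ is a jump time of $\Pi$.
For each $j$, the $j$th jump time and the position of $X$ at that time have a joint density.
Boundaries of convex sets are Lebesgue-null.
So, on $\cJ$, the law of $\tau^*$ is absolutely continuous and $X_{\tau^*}$ is a.s.\ interior to $E_i(\tau^*)$.
Since the sections increase, (b) follows.

\emph{Step 3: the exercise sets are not thin.}
Let $t_i$ be the infimum of the times at which $E_i(t)$ has interior points, with $t_i:=T$ if there are none.
We show that a.s.\ on $\{(\tau^*,X_{\tau^*})\in E_i,\ H_{\tau^*}>0\}$ we have $\tau^*>t_i$.

For $\delta>0$, put $v_\delta:=v(\cdot+\delta,\cdot)\le v$.
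Suppose that $v=v_\delta$ at $(t_0,x_0)$, and that $\cL v_\delta=0$ a.e.\ in a tube around $[t_0,t_1]\times\{x_0\}$, where $t_1>t_0$.
Start $X$ at $(t_0,x_0)$.
Until it leaves the tube, $e^{-rt}(v-v_\delta)(t,X_t)$ is a nonnegative supermartingale starting from zero.
By nondegeneracy and continuity, $v=v_\delta$ throughout the tube.
We use this observation twice.

First, $v_\delta(t_0,x_0)>g(x_0)$ implies $v(t_0,x_0)>v_\delta(t_0,x_0)$.
Otherwise, let $t_2\le T$ be the first time at which $v(\cdot,x_0)=g(x_0)$.
The observation gives $v(t,x_0)=v(t+\delta,x_0)$ on $[t_0,t_2-\delta]$.
By monotonicity, $v(\cdot,x_0)$ is then constant on $[t_0,t_2]$, which is a contradiction.

Second, $E_i(t_0)$ is empty for $t_0<t_i$.
Otherwise, take $x_0\in E_i(t_0)$ and $\delta<t_i-t_0$.
The set $E_i$ is Lebesgue-null before $t_i$, so the observation gives $v(t_0,\cdot)=v_\delta(t_0,\cdot)$ near $x_0$.
This includes points where $v_\delta>g$, which we have just excluded.

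It remains to consider $\tau^*=t_i\in(0,T)$.
Then $X_{\tau^*}$ is a.s.\ interior to $E_i(t_i)$.
Integrate \eqref{eq:obstacle} against a smooth nonnegative function of $x$ supported in that interior, and average over $t\in(t_i-\epsilon,t_i)$.
There $f_i>0$ and $\partial_tf_i\le0$, and $f_i\to0$ uniformly as $\epsilon\to0$.
It follows that $h_i(t_i,\cdot)\le0$ in the interior, so $H_{\tau^*}=0$.

\emph{Step 4: the time derivative.}
Let $z_0=(t_0,x_0)\in E_i$ with $t_0>t_i$.
Following the method of \cite{DP20}, we show that $\partial_tv\to0$ at $z_0$.
Fix $T'\in(t_0,T)$.
Use the optimal rule from $z=(t,x)$, cut off at $T'$, in the problem that starts at $(t+\delta,x)$.
With \eqref{eq:lip}, this gives
\[
 0\le-\partial_tv(z)\le C\,\E_z\big[1+|X_{T'}|;\ \tau^*>T'\big]\qquad\text{for a.e.\ }z\text{ near }z_0\,.
\]
The interior of $E_i(t_0)$ contains a truncated open cone with vertex $x_0$.
By Blumenthal's zero-one law, the process started at $x_0$ enters this cone immediately.
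For almost every driving path, the process started at $z$ therefore meets $E_i$ before $T'$ once $z$ is close enough to $z_0$.
By dominated convergence, the right side tends to zero as $z\to z_0$.

\emph{Step 5: blow-up.}
Suppose in addition that $h(z_0)>0$.
Let $z_n=(t_n,x_n)\to z_0$ and $\epsilon_n\downarrow0$ satisfy $f_i(z_n)=y^2\epsilon_n^2h(z_n)$.
Define
\[
 u_n(s,\xi):=\frac{f_i\big(t_n+\epsilon_n^2s,\ x_n+\epsilon_n\diag(x_n)\Sigma\xi\big)}{\epsilon_n^2\,h(z_n)}\,.
\]
These functions are nonnegative and convex in $\xi$, with $u_n(0,0)=y^2$.
On every compact set, their Hessians are eventually bounded by one fixed constant, and $\partial_su_n\to0$ uniformly by Step 4.
So every subsequence has a further subsequence that converges locally uniformly to a function $u(\xi)$.

By \eqref{eq:obstacle}, $\frac12\Delta u_n-1_{\{u_n>0\}}\to0$ in $L^\infty_{\mathrm{loc}}$.
The indicators thus converge weakly to $\frac12\Delta u$, which is one on $\{u>0\}$ and zero a.e.\ on $\{u=0\}$.
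Hence $\frac12\Delta u=1_{\{u>0\}}$, and the indicators converge in $L^1_{\mathrm{loc}}$.
For all $t$ near $t_0$, the set $E_i(t)$ contains a fixed ball at positive distance from $x_0$.
By convexity, $f_i(t,\cdot)$ is nonincreasing along segments that end in this ball.
So $u$ is nonincreasing in an open cone of directions, and Lemma~\ref{lem:liouville} gives $u(\xi)=q(y+\mathbf{n}\cdot\xi)$.

Let $\mathbf{n}_n$ be the direction of $\nabla u_n(0,0)$.
By convexity, $\mathbf{n}_n\to\mathbf{n}$ along the subsequence.
The zero sets of $u_n(s,\cdot)$ are convex and increase with $s$.
The $L^1$ convergence for $s\in[-1,0]$ therefore shows that, for all $s\ge0$, they eventually contain any given compact subset of $\{y+\mathbf{n}\cdot\xi<0\}$.
We conclude the following for the whole sequence, on every compact subset of $[0,\infty)\times\R^d$ and for every $\epsilon>0$:
\begin{equation}\label{eq:blow}
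\begin{gathered}
 u_n(s,\xi)-q(y+\mathbf{n}_n\cdot\xi)\to0\quad\text{uniformly}\,,\\
 1_{\{u_n(s,\xi)=0\}}=1_{\{y+\mathbf{n}_n\cdot\xi<0\}}\quad\text{if }|y+\mathbf{n}_n\cdot\xi|>\epsilon\text{ and }n\text{ is large}\,.
\end{gathered}
\end{equation}

\emph{Step 6: part (c).}
Let $\mathbf{n}_\lambda$ be the direction of $(\diag(X_\sigma)\Sigma)^\top\nabla(v-g)(\sigma,X_\sigma)$, or a fixed unit vector where this direction is undefined.
It is $\cF_\sigma$-measurable.
By L\'evy's characterization,
\[
 \widetilde B_s:=\int_\sigma^{t(s)}\sqrt{\lambda\ell_t}\dd B_t\qquad\text{and}\qquad\beta:=\mathbf{n}_\lambda\cdot\widetilde B
\]
are $(\cF_{t(s)})$-Brownian motions.
Fix $L$, and put $\epsilon_\lambda:=(\lambda\ell_\sigma)^{-1/2}$.
On $\cC$, the process $X$ a.s.\ has no jumps near $\tau^*$, and both $\sigma$ and $t(L)$ tend to $\tau^*$.
Hence, uniformly for $s\le L$ and in probability on $\cC$,
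\[
 \epsilon_\lambda^{-2}(t(s)-\sigma)\to s\,,\qquad
 \epsilon_\lambda^{-1}(\diag(X_\sigma)\Sigma)^{-1}(X_{t(s)}-X_\sigma)-\widetilde B_s\to0\,.
\]
Moreover, $\lambda A_{t(s)}=\int_0^sH_{t(u)}1_{\{W_{t(u)}=0\}}\dd u$ as long as $t(s)<T$.

On $\cC\cap\{H_{\tau^*}>0\}$, continuity gives $f_i(\sigma,X_\sigma)=y^2\epsilon_\lambda^2h(\sigma,X_\sigma)$ for large $\lambda$.
By Step 3, we may apply \eqref{eq:blow} path by path at $z_0=(\tau^*,X_{\tau^*})$.
The expected time that $y+\beta$ spends in $[-2\epsilon,2\epsilon]$ before $L$ tends to zero with $\epsilon$.
Both limits in (c) follow on this event.

On $\cC\cap\{H_{\tau^*}=0\}$, the quantities $H_\sigma$, $\lambda W_\sigma$ and $\lambda A_{t(L)}$ tend to zero.
It remains to show that $\sup_{s\le L}\lambda W_{t(s)}\to0$ in probability there.
Fix $\epsilon>0$.
Let $\zeta$ be the first time at which either $X$ jumps after $\sigma$, or $t\ge\sigma$ and $(t,X_t)$ lies outside $\bigcup_i(O_i\cap\{t<T,\ h_i<\epsilon\})$.
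On the event in question, $\zeta>t(L)$ for large $\lambda$.
Set $W$ to zero at the first jump after $\sigma$.
By \eqref{eq:obstacle}, the resulting nonnegative process has drift at most $C\epsilon$ on $[\sigma,\zeta]$.
The maximal inequality gives, for every $a>0$,
\[
 \Pb\Big(\sup_{s\le L}\lambda W_{t(s)}>a,\ \zeta>t(L)\,\Big|\,\cF_\sigma\Big)\le\frac{\lambda W_\sigma+C\epsilon L/\underline\ell}{a}\,.
\]
Integrate over $\{\lambda W_\sigma\le\epsilon\}$, let $\lambda\to\infty$, and then let $\epsilon\to0$.
This proves (c).
\end{proof}

\end{document}
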